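# Dimension-free error bounds and exact penalties for sparse and low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods for sparse and low-rank recovery produce matrices that are close to having rank $r$ and close to having $s$ nonzero entries. It is proved that such a matrix is close to one with both properties, with a bound independent of the matrix size and of $s$. If $(1+\eta)s$ nonzero entries are allowed, a dimension-free Hölder error bound holds. For every fixed $r\ge3$ its best exponent is $\exp(-\eta^{-1+o(1)})$ as $\eta\to0$. If the sparsity is not relaxed, the worst-case distance at violation $\varepsilon$ is $(\log\log(1/\varepsilon))^{-\Theta(1)}$. The results hold for real and Hermitian positive semidefinite matrices and for general real matrices. In the semidefinite case, the best exponents for ranks one and two are $1/2$ and, for small $\eta$, $1/3$. As a consequence, exact penalty theorems are obtained for the simultaneous penalization of rank and cardinality constraints.

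**Keywords:** Matrix recovery, Rank constraint, Cardinality constraint, Error bound, Exact penalty, Probabilistically checkable proof

## 1 Introduction

Covariance estimation and lifted sparse phase retrieval both ask for a matrix that is sparse and of low rank [16, 18]. This paper concerns the model

$$
\min_{\mathbf U\in\mathbb K}\ \ell(\mathbf U)\quad\text{s.t.}\quad \operatorname{rank}(\mathbf U)\le r,\quad \|\mathbf U\|_0\le s. \tag{1.1}
$$

Here $\ell$ is typically a least squares loss, and $\mathbb K$ is the real semidefinite cone $\mathbb S^n_+$, the Hermitian semidefinite cone $\mathbb H^n_+$, or $\mathbb R^{m\times n}$. Write $\mathbb C_r$ and $\mathbb C_s$ for the sets defined by the two constraints, and $\mathbb F_{r,s}=\mathbb K\cap\mathbb C_r\cap\mathbb C_s$.

Nonconvex methods for (1.1) treat the constraints separately. Examples are penalty proximal alternating linearized minimization [21], successive difference-of-convex (DC) approximation [14], and the asymptotic DC method of Ding, Song and Yu [11]. They reduce the violation

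$$
\operatorname{Vio}(\mathbf U)=\operatorname{dist}(\mathbf U,\mathbb C_r)+\operatorname{dist}(\mathbf U,\mathbb C_s).
$$

An error bound is needed to conclude that their output is near $\mathbb F_{r,s}$. The same issue arises for the DC penalty

$$
P(\mathbf U)=\|\mathbf U\|_*-\|\mathbf U\|_{*(r)}+\|\mathbf U\|_1-\|\mathbf U\|_{(s)},
$$

where $\|\cdot\|_{*(r)}$ sums the $r$ largest singular values and $\|\cdot\|_{(s)}$ sums the $s$ largest moduli of entries. The authors of [11] regard an exact penalty theorem for both constraints together as very hard and possibly unattainable, and they design their method to avoid needing one.

For a rank constraint combined with certain simple convex sets, Lipschitz error bounds and exact penalties are known [7, 13, 17]. The extension to a cardinality constraint indicated in [17] places the two constraints on different variables. General semialgebraic estimates do apply to (1.1), but their exponents decay exponentially with the matrix size [4]. For instance, the result of Chen, Sun and Zhang [9] gives the exponent $1/(4\cdot9^{n(m+n-r)-1})$ for a squared residual on each fixed zero pattern. These estimates do not decide whether a fixed small violation forces a small distance as the size grows.

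We therefore study two quantities that are uniform in the dimension. In both definitions the matrix size and the integer $s\ge1$ are arbitrary, and $\mathbf U\in\mathbb K$ satisfies $\|\mathbf U\|_F\le1$. Let $\alpha_r(\eta)$ be the supremum of the exponents $\alpha$ for which

$$
\operatorname{dist}(\mathbf U,\mathbb F_{r,(1+\eta)s})\le C(r,\eta,\alpha)\operatorname{Vio}(\mathbf U)^\alpha \tag{1.2}
$$

always holds. Let $\omega_r(\varepsilon)$ be the supremum of $\operatorname{dist}(\mathbf U,\mathbb F_{r,s})$ subject to $\operatorname{Vio}(\mathbf U)\le\varepsilon$. Our main results are that, for each fixed $r\ge3$ and each of the three choices of $\mathbb K$,

$$
\alpha_r(\eta)=\exp\big(-\eta^{-1+o(1)}\big)\qquad(\eta\to0), \tag{1.3}
$$

$$
\big(\log\log\tfrac1\varepsilon\big)^{-25}\le\omega_r(\varepsilon)\le C(r)\big(\log\log\tfrac1\varepsilon\big)^{-1/2}\qquad(\varepsilon\text{ small}). \tag{1.4}
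$$

In the semidefinite case rank three is the threshold: for $r\le2$ the exponent does not tend to zero with $\eta$, and $\omega_r$ decays polynomially.

To prove the error bounds, we describe almost all near orthogonalities of a vector system through a few random samples. Quantifier elimination is then applied to a system with only $O(1/\eta)$ unknowns. The sampling step adapts the leave-one-out argument of Cohen et al. [10]. Approximate incidences were studied in [1], where the aim is approximation by a low-dimensional subspace.

The counterexamples combine two classical devices: repeated squaring [4, 12], and von Staudt's geometric arithmetic, which underlies Mnëv's universality theorem [15]. For (1.3), the example must survive the deletion of constraints. We achieve this with a probabilistically checkable proof built on ideas from [3, 6, 19]. Such proofs over the reals appear in [2, 20]. The version needed here has nearly linear length and is proved directly.

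### 1.1 Notations and preliminaries

The letter $C$ denotes positive constants that depend only on $r$, unless stated otherwise. Matrix distances use the Frobenius norm, and $\|\cdot\|$ is the Euclidean or operator norm. Scalars are complex when $\mathbb K=\mathbb H^n_+$. We put $\langle x,y\rangle=x^*y$ and $\hat x=x/\|x\|$. An orthogonal projector $\Pi$ *$\xi$-separates* two unit vectors if they can be labelled $x,y$ so that $\|\Pi x\|\le\xi$ and $\|(\mathbf I-\Pi)y\|\le\xi$.

**Lemma 1.** *Consider finitely many polynomial inequalities in $(z,t)\in\mathbb R^N\times\mathbb R$, of degree at most $d\ge2$, with integer coefficients of at most $\tau$ bits. If the infimum of the $t>0$ for which they are solvable is positive, then it is at least $2^{-\tau d^{O(N)}}$.*

Indeed, by effective quantifier elimination [5, Theorem 14.16], the set of such $t$ is described by univariate integer polynomials with coefficients of $\tau d^{O(N)}$ bits. A positive endpoint is a root of one of them, and Cauchy's root bound applies.

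## 2 Dimension-free error bounds

### 2.1 From near orthogonality to exact orthogonality

**Lemma 2.** *Let $\mathbf A_0,\dots,\mathbf A_k$ be independent, identically distributed positive semidefinite $r\times r$ matrices, and let $\rho>0$. Then $\mathbf A_0\preceq\rho\mathbf I+\sum_{a=1}^k\mathbf A_a$ with probability at least $1-2r/(k+1)$.*

*Proof.* Put $\mathbf S=\rho\mathbf I+\sum_{a=0}^k\mathbf A_a$. Exchangeability gives $\mathbb E\operatorname{tr}(\mathbf S^{-1}\mathbf A_0)\le r/(k+1)$. By Markov's inequality, this trace is at most $1/2$ with the stated probability. In that event $\mathbf A_0\preceq\mathbf S/2$, which is the assertion. ∎

The next proposition is the main tool. Its threshold does not depend on the number of vectors.

**Proposition 1.** *Let $\mu$ be a probability distribution on a finite family of unit vectors $x_i$ in dimension $r$, and let at most $k$ orthogonal projectors be given. There is $E=\exp(Ck)\ge k$ such that, if $0<\delta\le1/2$ and $0<\xi\le\delta^E$, one can find vectors $x_i'$ with $\|x_i'-x_i\|\le\delta$ for which the following statements hold.*

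1. *The pairs with $|\langle x_i,x_j\rangle|\le\xi$ and $\langle x_i',x_j'\rangle\ne0$ have $\mu\otimes\mu$-measure at most $4r/k$.*
2. *If a given projector $\xi$-separates $x_i$ and $x_j$, then $\langle x_i',x_j'\rangle=0$.*

*Proof.* **Step 1: sampling.** Draw $j_1,\dots,j_k,i_1,\dots,i_k$ independently from $\mu$. For all indices define

$$
\mathbf M_i=\xi^2\mathbf I+\sum_{a:\,|\langle x_i,x_{j_a}\rangle|\le\xi}x_{j_a}x_{j_a}^*,\qquad
\mathbf N_i=\xi^2\mathbf M_i^{-1},\qquad
\mathbf M_j'=\xi^2\mathbf I+\sum_{a:\,x_j^*\mathbf N_{i_a}x_j\le\xi^2}\mathbf N_{i_a}.
$$

Fix $i$ and draw $j$ from $\mu$. Apply Lemma 2 to the matrix $\mathbf 1\{|\langle x_i,x_j\rangle|\le\xi\}\,x_jx_j^*$. Except with probability $2r/k$, the inequality $|\langle x_i,x_j\rangle|\le\xi$ implies $x_jx_j^*\preceq\mathbf M_i$, that is, $x_j^*\mathbf N_ix_j\le\xi^2$.

Next fix $j,j_1,\dots,j_k$ and draw $i$. Apply Lemma 2 to $\mathbf 1\{x_j^*\mathbf N_ix_j\le\xi^2\}\,\mathbf N_i$. Except with probability $2r/k$, the inequality $x_j^*\mathbf N_ix_j\le\xi^2$ implies

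$$
\mathbf N_i\preceq\mathbf M_j'. \tag{2.1}
$$

Hence we can fix the samples so that the pairs with $|\langle x_i,x_j\rangle|\le\xi$ that fail (2.1) have measure at most $4r/k$. Call a pair *good* if it satisfies (2.1) or is $\xi$-separated by a given projector.

**Step 2: a description with few parameters.** List the matrix $\xi^2\mathbf I$, the matrices $x_{j_a}x_{j_a}^*$ and $\mathbf N_{i_a}$, the given projectors, and their complements. This gives at most $4k+1$ positive semidefinite matrices $\mathbf A_a$. Put

$$
T_i=\{a:x_i^*\mathbf A_ax_i\le\xi^2\},\qquad \mathbf H_i=\sum_{a\in T_i}\mathbf A_a,\qquad \mathbf R_i=(\mathbf I+\xi^{-3/2}\mathbf H_i)^{-1}.
$$

Then $\mathbf H_i\succeq\mathbf M_i$ and $\mathbf H_i\succeq\mathbf M_i'$. The scalar inequalities $u/(1+u)^2\le1/4$ and $u^2/(1+u)^2\le u$ give

$$
\mathbf R_i\mathbf H_i\mathbf R_i\preceq\tfrac14\xi^{3/2}\mathbf I,\qquad \|x_i-\mathbf R_ix_i\|^2\le(4k+1)\xi^{1/2}. \tag{2.2}
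$$

In particular $\mathbf M_i\preceq\xi^{3/2}\mathbf R_i^{-2}$. If (2.1) holds, inversion gives

$$
\mathbf R_i^2\preceq\xi^{-1/2}\mathbf N_i\preceq\xi^{-1/2}\mathbf H_j,
$$

and so $\mathbf R_j\mathbf R_i^2\mathbf R_j\preceq\xi\mathbf I$. For a separated pair we have, say, $\mathbf H_i\succeq\Pi$ and $\mathbf H_j\succeq\mathbf I-\Pi$. Then

$$
\|\mathbf R_i\mathbf R_j\|\le\|\mathbf R_i\Pi\|+\|(\mathbf I-\Pi)\mathbf R_j\|\le\xi^{3/4}.
$$

Thus $\|\mathbf R_i\mathbf R_j\|_F^2\le r\xi$ for every good pair.

**Step 3: passing to a limit.** For unknown $r\times r$ matrices $\mathbf B_a$, put

$$
\mathbf R_i(\mathbf B)=\Big(\mathbf I+\sum_{a\in T_i}\mathbf B_a\mathbf B_a^*\Big)^{-1}.
$$

Enclose the real and imaginary part of each entry of each $\mathbf R_i$ in a closed dyadic interval of length between $\delta/(8r)$ and $\delta/(4r)$. Require that the entries of $\mathbf R_i(\mathbf B)$ lie in these intervals, and that $\|\mathbf R_i(\mathbf B)\mathbf R_j(\mathbf B)\|_F^2\le t$ for all good pairs.

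After the positive denominators are cleared, this system has at most $Ck$ real unknowns and degree at most $C$. Its coefficients are integers of at most $C\log(2k/\delta)$ bits. It is solved at $t=r\xi$ by $\mathbf B_a=\xi^{-3/4}\mathbf A_a^{1/2}$. If the constant in $E$ is large enough, then $r\xi$ is below the bound of Lemma 1. The system is therefore solvable for arbitrarily small $t>0$.

The matrices $\mathbf R_i(\mathbf B)$ are Hermitian and bounded. Along a sequence $t\to0$ they converge to Hermitian matrices $\mathbf R_i'$ with $\|\mathbf R_i'-\mathbf R_i\|\le\delta/2$, and $\mathbf R_i'\mathbf R_j'=0$ for all good pairs. Set $x_i'=\mathbf R_i'x_i$. All good pairs become orthogonal, and (2.2) gives $\|x_i'-x_i\|\le\delta$. ∎

### 2.2 Reduction to a few rectangles

Let $\mathbf U\in\mathbb K$, $\|\mathbf U\|_F\le1$ and $\varepsilon=\operatorname{Vio}(\mathbf U)>0$. Write the rank-$r$ truncation of $\mathbf U$ as $\mathbf X\mathbf Y^*=(\langle x_i,y_j\rangle)$, with vectors in dimension $r$ and $\|\mathbf X\|,\|\mathbf Y\|\le1$. In the semidefinite cases we take $x_i=y_i$ and preserve this equality throughout. Let $Z$ consist of all positions other than those of the $s$ largest entries of $\mathbf U$ in modulus. Then

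$$
\sum_{(i,j)\in Z}|\langle x_i,y_j\rangle|^2\le\varepsilon^2. \tag{2.3}
$$

Changing each factor by at most $\delta$ in Frobenius norm changes the product by at most $2\delta+\delta^2$. To *discard* a vector is to replace it by zero.

The loss in Proposition 1 is a fraction of all pairs, whereas we can afford only a fraction of $s$. The next two statements close this gap.

**Lemma 3.** *In the semidefinite cases, let $\lambda>1$. The vectors other than the $\lfloor\sqrt{\lambda rs}\rfloor$ longest have total squared length at most $\varepsilon\sqrt{\lambda r/(\lambda-1)}$.*

*Proof.* Order the vectors by decreasing length, put $p=\lfloor\sqrt{\lambda rs}\rfloor+1$, and assume $p\le n$. Shorten $x_1,\dots,x_p$ to the length of $x_p$. Let $\mathbf G$ be the new Gram matrix and $\tau$ its trace. Then $|\mathbf G_{ij}|\le\|x_p\|^2\le\tau/p$, and (2.3) remains valid. Hence

$$
\tau^2/r\le\|\mathbf G\|_F^2\le\varepsilon^2+s\tau^2/p^2\le\varepsilon^2+\tau^2/(\lambda r).
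$$

The required sum is at most $\tau$. ∎

**Proposition 2.** *Let $\varepsilon\le1/2$ and $\xi=\varepsilon^{1/16}$. One can discard vectors of total squared length at most $C\xi^2$, including all zero vectors, and choose at most $C$ projectors and at most $C$ rectangles $I\times J$ of remaining indices, each of area at most $Cs$, so that the following statements hold.*

1. *Every remaining pair $(\hat x_i,\hat y_j)$ lies in a rectangle or is $\xi$-separated by one of the projectors.*
2. *The rectangles contain at most $C\varepsilon s$ pairs $(i,j)\in Z$ with $|\langle\hat x_i,\hat y_j\rangle|>\xi$.*

*Proof.* For statement (1), Lemma 3 with $\lambda=2$ gives a single square in the semidefinite cases. The rectangular case is proved in Appendix A.

For statement (2), in each nonempty rectangle also discard the vectors with $\|x_i\|^2<\varepsilon^{1/4}/|I|$ or $\|y_j\|^2<\varepsilon^{1/4}/|J|$. Their total squared length is at most $C\varepsilon^{1/4}$. Each pair counted in (2) now contributes at least $\varepsilon^{5/8}/(|I||J|)$ to (2.3). A rectangle therefore contains at most $\varepsilon|I||J|$ such pairs. ∎

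### 2.3 Error bounds for every rank

**Theorem 1.** *Let $\mathbf U\in\mathbb K$ with $\|\mathbf U\|_F\le1$, and let $k\ge1$ be an integer. There is $\mathbf V\in\mathbb K\cap\mathbb C_r$ with*

$$
\|\mathbf U-\mathbf V\|_F\le C\operatorname{Vio}(\mathbf U)^{\exp(-Ck)},\qquad\|\mathbf V\|_0\le(1+1/k)s.
$$

*If $s\le k^2$, one can require $\|\mathbf V\|_0\le s$. In particular, $\alpha_r(\eta)\ge\exp(-C/\eta)$ for $0<\eta\le1$.*

*Proof.* Let $k'=C_1k$, where $C_1$ is a large integer depending on $r$. Take $E$ from Proposition 1 for $k'$, and put $\xi=\varepsilon^{1/16}$ and $\delta=\xi^{1/E}$. It suffices to achieve an error of $C\delta$. If $\delta>1/2$, take $\mathbf V=0$. Otherwise $\varepsilon\le2^{-16k'}$, so the number in Proposition 2(2) is at most $s/(2k^2)$.

Apply Proposition 1 to the normalized vectors and the projectors from Proposition 2. Let $\mu$ be the average of the uniform distributions on the sides of the nonempty rectangles, or any distribution if there are none. Multiply the new vectors by the original lengths, and let $\mathbf V$ be the matrix of their inner products. Then $\|\mathbf U-\mathbf V\|_F\le C\delta$, and $\mathbf V$ vanishes outside the rectangles.

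Each pair in a rectangle has measure at least $1/(Cs)$. Proposition 1(1) thus leaves at most $4rCs/k'\le s/(2k)$ exceptional pairs there. Consequently

$$
\|\mathbf V\|_0\le s+\frac{s}{2k^2}+\frac s{2k}\le(1+1/k)s.
$$

If $s\le k^2$, each rectangle has a side with at most $Ck$ elements. Add the rank-one projectors onto the vectors of that side to the given projectors. Every pair in the rectangle with $|\langle\hat x_i,\hat y_j\rangle|\le\xi$ is then $\xi$-separated. Hence $\|\mathbf V\|_0\le s+1/2$, which means $\|\mathbf V\|_0\le s$. ∎

Excess entries can be removed by deleting rows or columns.

**Lemma 4.** *Let $\mathbf V\in\mathbb K\cap\mathbb C_r$ satisfy $s<\|\mathbf V\|_0\le(1+\eta)s$ with $\eta\le1/4$. Then*

$$
\operatorname{dist}(\mathbf V,\mathbb F_{r,s})^2\le8(\eta+2s^{-1/2})\|\mathbf V\|_F^2.
$$

*Proof.* Put $s'=\|\mathbf V\|_0$. Call a row or column light if it has at most $2\sqrt{s'}$ nonzero entries. At most $s'/4$ entries lie in neither a light row nor a light column. After transposing if necessary, the light rows therefore contain at least $s'/4$ nonzero entries.

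Sort the nonzero light rows by increasing ratio of squared norm to number of nonzero entries. Set to zero the shortest initial segment containing at least $s'-s$ nonzero entries. It contains at most $s'(\eta+2s^{-1/2})$ of them, so its squared norm is at most $4(\eta+2s^{-1/2})\|\mathbf V\|_F^2$. In the semidefinite cases, also set the corresponding columns to zero. ∎

**Theorem 2.** *For every $r$ and all sufficiently small $\varepsilon$, $\omega_r(\varepsilon)\le C(\log\log(1/\varepsilon))^{-1/2}$.*

*Proof.* In Theorem 1 take $k=\lfloor(2C)^{-1}\log\log(1/\varepsilon)\rfloor$. The error is at most $C\exp(-\sqrt{\log(1/\varepsilon)})$. If $\mathbf V\notin\mathbb F_{r,s}$, then $s>k^2$, and Lemma 4 adds at most $C/\sqrt k$. ∎

### 2.4 Semidefinite matrices of rank one and two

**Theorem 3.** *For $\mathbb K=\mathbb S_+^n$ or $\mathbb H_+^n$, the following statements hold.*

1. *$\alpha_r(\eta)\le1/2$ for all $r$ and $\eta$, with equality if $\eta>r-1$. In particular, $\alpha_1(\eta)=1/2$ for all $\eta>0$.*
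2. *$\alpha_2(\eta)=1/3$ for $0<\eta<1/5$.*
3. *$\omega_r(\varepsilon)\le C\varepsilon^{1/7}$ for $r\le2$.*

*Proof.* For statement (1), Lemma 3 with $\lambda=(1+\eta)/r$ gives the exponent $1/2$ when $\eta>r-1$. Conversely, take $\mathbf U=uu^*$ with $u=(1,t,\dots,t)$, and $s=2n-1$. Then $\operatorname{Vio}(\mathbf U)=O(t^2)$ as $t\to0$. A semidefinite matrix within $t/2$ of $\mathbf U$ has no zero row. If its rank is at most $r$, scaling it to unit diagonal gives squared Frobenius norm at least $n^2/r$. It therefore has at least $n^2/r$ nonzero entries, which exceeds $(1+\eta)s$ for large $n$. Dividing $\mathbf U$ by a constant does not affect exponents.

For statement (2), let $\delta\le1/8$. Keep the $p=\lfloor2\sqrt s\rfloor$ longest vectors, as in Lemma 3, and discard those of squared length below $\delta^2/p$. Put $\theta_{ij}=|\langle\hat x_i,\hat x_j\rangle|$ for the remaining pairs. By (2.3) and the Cauchy–Schwarz inequality, $\sum_Z\theta_{ij}\le4s\varepsilon/\delta^2$.

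We round by random ball carving (cf. [8]). Draw a sequence of independent Haar orthonormal bases. Rotate each vector onto the nearest axis of the first basis that has an axis within angle $\delta$ of it. The lines $x_i$ and $x_j^\perp$ make an angle $\varphi\le2\theta_{ij}$. Suppose $\varphi\le\delta$, and consider the first basis with an axis within $\delta+\varphi$ of $x_i$. If that axis is within $\delta-\varphi$, the two rounded vectors are orthogonal.

The probability of having an axis within $\rho<\pi/4$ of a line is $4\rho/\pi$ over $\mathbb R$ and $2\sin^2\rho$ over $\mathbb C$. So the pair fails to become orthogonal with probability at most $4\varphi/\delta$, a bound that is trivial when $\varphi>\delta$. Some outcome thus leaves at most $32s\varepsilon/\delta^3$ nonzero entries in $Z$. Taking $\delta=(32\varepsilon/\eta)^{1/3}$, or $\mathbf V=0$ if this exceeds $1/8$, gives

$$
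\operatorname{dist}(\mathbf U,\mathbb F_{r,(1+\eta)s})\le C(\varepsilon/\eta)^{1/3}\qquad(0<\eta\le1). \tag{2.4}
$$

Conversely, take the Gram matrix of $(1,0)$, $(t,1)$, $(0,t)$, $(t,-t^2)$, and $s=10$. Its violation is $O(t^3)$. A semidefinite $\mathbf V$ within $t/2$ has $\mathbf V_{12},\mathbf V_{14},\mathbf V_{23}\ne0$, and hence a nonzero diagonal. If $\|\mathbf V\|_0<12$, then $\mathbf V_{13}=\mathbf V_{34}=\mathbf V_{42}=0$. For nonzero vectors in dimension two this forces $\mathbf V_{12}=0$, a contradiction.

For statement (3), Lemma 3 shows that (2.4) also holds for $r=1$. An excess entry can occur only if $s\ge1/\eta$, so Lemma 4 adds at most $C\eta^{1/4}$. Choose $\eta=\varepsilon^{4/7}$. ∎

## 3 Sharpness for rank at least three

Throughout this section $r\ge3$. The examples are real Gram matrices, and the competing matrices $\mathbf V$ are arbitrary complex matrices of rank at most $r$. The conclusions therefore apply to all three choices of $\mathbb K$.

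### 3.1 Encoding arithmetic by zero entries

A *system* consists of variables, called *nodes*, and relations of the forms $a+b=c$ and $ab=c$. In $\mathbb R^3\subseteq\mathbb R^r$, define *points* and *lines* by

$$
X(a)=(a,0,1),\quad Y(a)=(0,a,1),\quad W(a)=(a,1,1),\quad D(a)=(a,-1,0),\quad L(p,q)=(1,p,-q).
$$

The inner products of these four points with $L(p,q)$ are, respectively,

$$
a-q,\qquad ap-q,\qquad a+p-q,\qquad a-p. \tag{3.1}
$$

Given real values for the nodes, let $\mathbf U$ be the Gram matrix of the following indexed vectors. Some positions are declared *prescribed zeros*, together with their transposes.

- The *frame* consists of $e_1,\dots,e_r$, $f=(0,1,-1)$, $D(1)$ and $Y(1)$. All orthogonal pairs in it are prescribed.
- A node $a$ contributes $X(a),Y(a),W(a),D(a),L(0,a),L(1,a),L(a,a)$. We prescribe each pair among these vectors and the frame that is orthogonal identically in $a$.
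- A relation contributes $L(b,c)$. We prescribe its pairs with $e_4,\dots,e_r$, $X(c)$ and $D(b)$. We also prescribe its pair with $W(a)$ for a sum, or with $Y(a)$ for a product.

By (3.1), each prescribed entry of $\mathbf U$ is zero or equals the residual of a relation. Call a relation *intact* in $\mathbf V$ if $\mathbf V$ vanishes at its prescribed zeros and at those of its nodes.

**Lemma 5.** *The following statements hold.*

1. *Suppose that $\operatorname{rank}\mathbf V\le r$, that $\|\mathbf V-\mathbf U\|_F\le1/2$, and that $\mathbf V$ vanishes at the prescribed zeros of the frame. Then the nodes have complex values $a'$ that satisfy every intact relation, with $|a'-a|\le C(1+|a|)\|\mathbf V-\mathbf U\|_F$.*
2. *Suppose that all node values exceed $1$ and satisfy the relations. Then any zero of $\mathbf U$ that is not prescribed pairs a point with a line, neither of which belongs to the frame.*

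*Proof.* For statement (1), the block $\mathbf B$ of $\mathbf V$ indexed by $e=(e_1,\dots,e_r)$ is diagonal and invertible. Hence $\mathbf V_{ij}=\mathbf V_{i,e}\mathbf B^{-1}\mathbf V_{e,j}$. Use $\mathbf V_{i,e}$ as the new coordinates of a point, and $\mathbf B^{-1}\mathbf V_{e,j}$ as those of a line or of $f$. Coordinates that were $\pm1$ remain nonzero.

Apply a diagonal change of coordinates to the points, and its inverse to the lines, so that $D(1)$ and $Y(1)$ regain their original directions. The zero between $Y(1)$ and $f$ then restores the direction of $f$. For each node define

$$
a'=-\frac{\mathbf V_{X(a),e_1}}{\mathbf V_{X(a),e_3}}\cdot\frac{\mathbf V_{D(1),e_2}}{\mathbf V_{D(1),e_1}}\cdot\frac{\mathbf V_{Y(1),e_3}}{\mathbf V_{Y(1),e_2}}.
$$

This satisfies the stated estimate.

Suppose that the prescribed zeros of $a$ hold. Its seven vectors then lie in the first three coordinates, and we identify them up to nonzero scalars. The point $X(a)$ becomes $X(a')$. The three lines are orthogonal to it, and respectively to $e_2$, $D(1)$ and $Y(1)$. They therefore become $L(0,a')$, $L(1,a')$ and $L(a',a')$. Their zeros with $W(a)$, $Y(a)$ and $D(a)$, together with the zeros of these points with $f$, $e_1$ and $e_3$, give $W(a')$, $Y(a')$ and $D(a')$. Finally, the line of an intact relation must be $L(b',c')$, and (3.1) yields the relation.

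For statement (2), two non-frame points have an inner product of the form $ab+j$ with $-1\le j\le2$, or $1$, $a+1$ or $-a$. Two lines have inner product $1+pp'+qq'$. The inner product of a frame vector with another vector is a constant or, up to sign, one of $a$, $a\pm1$, $b+c$ and $b-c$. The last form arises only from the line of a relation, where $c>b$. Thus only the prescribed ones among these entries vanish. ∎

### 3.2 Lower bound without relaxation

**Proposition 3.** *For every large $M$ there are an integer $s$ with $M^2\le s\le CM^2$ and real semidefinite matrices $\mathbf U_t$ of rank $r$, with $\|\mathbf U_t\|_F\le1$, such that for $0<t\le M^{-11}$,*

$$
\operatorname{Vio}(\mathbf U_t)\le P(\mathbf U_t)\le t^{2^M},\qquad\operatorname{dist}(\mathbf U_t,\mathbb F_{r,s})\ge M^{-13}t.
$$

*Proof.* For $0\le j\le M$, take nodes $a_j=\theta_j$ and $b_j=2\theta_j+t^{2^j}$. The equation $b_{j+1}-2a_{j+1}=(b_j-2a_j)^2$ can be written as

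$$
b_{j+1}+4a_jb_j=a_{j+1}+b_j^2+4a_j^2+a_{j+1}.
$$

Introduce nodes for the three products and for the partial sums from left to right, adding repeated terms one at a time. Use a single node for the two totals. Finally impose $a_M+a_M=b_M$.

Our assignment violates only this last relation, by $t^{2^M}$. Backward induction shows that every exact complex solution has $b_0=2a_0$.

Let $\mathbf U(t)$ be the Gram matrix. We first exclude unintended zeros at $t=0$. The node values there are

$$
\theta_j,\quad2\theta_j,\quad\theta_j^2,\quad2\theta_j^2,\quad4\theta_j^2,\quad2\theta_{j+1}+2i\theta_j^2\ \ (1\le i\le4),\quad\theta_{j+1}+i\theta_j^2\ \ (4\le i\le8).
$$

These polynomials are distinct, and they are homogeneous of positive degree if $\deg\theta_j=2^j$. Suppose that an entry which is not prescribed vanishes identically in $\theta$. By Lemma 5(2), (3.1) and distinctness, some node value would equal one of

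$$
0,\qquad1,\qquad a-1,\qquad ab-b,\qquad(a+b)/b.
$$

The last two expressions come from a product relation and a sum relation, respectively. Homogeneity rules out all five.

There are at most $CM^2$ entries, each of degree at most four in $\theta$. We can therefore choose integers $2\le\theta_j\le CM^2$ at which no further entry vanishes. Then $\mathbf U(0)$ is an integer matrix whose zeros are exactly the prescribed ones. Put $s=\|\mathbf U(0)\|_0$; the points $X(a_j)$ alone give $M^2$ nonzero entries. For large $M$ and $0<t\le1$,

$$
\|\mathbf U(t)\|_F\le M^{10},\qquad\|\mathbf U(t)-\mathbf U(0)\|_F\le M^{10}t,\qquad P(\mathbf U(t))\le2t^{2^M}.
$$

Let $t\le M^{-11}$, and let $\mathbf V\in\mathbb C_r\cap\mathbb C_s$ be within $1/4$ of $\mathbf U(t)$. It is nonzero on the support of $\mathbf U(0)$, so it vanishes everywhere else. Lemma 5(1) gives $b_0'=2a_0'$, and hence $t\le CM^2\|\mathbf V-\mathbf U(t)\|_F$. Take $\mathbf U_t=M^{-10}\mathbf U(t)$. ∎

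Choosing $t=M^{-11}$ and $M=\lceil\log_2\log_2(1/\varepsilon)\rceil$ gives the remaining half of (1.4).

**Theorem 4.** *For $r\ge3$ and all sufficiently small $\varepsilon$, $\omega_r(\varepsilon)\ge(\log\log(1/\varepsilon))^{-25}$.*

### 3.3 The sharp exponent under relaxation

The preceding example breaks down if one relation is dropped. We now use a robust version of repeated squaring, constructed in Appendix B. In this subsection $C$ may also depend on a fixed integer $\nu\ge8$.

**Proposition 4.** *For every large integer $h$ there is a system divided into at most $Ch^{\nu-1}$ tests, each consisting of at most $Ch^3$ relations, in which each variable occurs in at most $\nu$ tests. It has an assignment by real polynomials $z(t)$, with $z(0)=0$, for which the following statements hold.*

1. *Every residual is divisible by $t^{2^{h^\nu}}$.*
2. *If a complex assignment fails fewer than $h^{\nu-1}$ tests, it gives the value zero to some variable for which $z(t)$ has a nonzero linear coefficient.*

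**Theorem 5.** *For $r\ge3$, $\log(1/\alpha_r(\eta))=\eta^{-1+o(1)}$ as $\eta\to0$.*

*Proof.* Theorem 1 gives one inequality. We prove the other.

**Step 1: limiting unintended zeros.** Choose algebraically independent numbers $\theta_z>1$, one for each variable in Proposition 4. Replace $z$ by two nodes $z^-=\theta_z$ and $z^+=\theta_z+z(t)$. Replace sums and products, respectively, by

$$
a^++b^++c^-=a^-+b^-+c^+,\qquad a^+b^++a^-b^-+c^-=a^+b^-+a^-b^++c^+.
$$

These are the original relations for the differences $z^+-z^-$. Compute each side with a bounded number of new nodes. Use one node for both totals, and give it the value of the left side. Let $\mathbf U(t)$ be the Gram matrix of this system, with the frame repeated $h^\nu$ times. Its size is $n\le Ch^{\nu+2}$.

At $t=0$, each non-frame vector is a polynomial in at most three of the parameters $\theta_z$. It has one coordinate equal to $\pm1$ and one nonconstant coordinate. As its parameters vary, it therefore spans a subspace of $\mathbb R^3$ of dimension at least two. Two such subspaces cannot be orthogonal. By algebraic independence, vectors with disjoint parameter sets thus have a nonzero inner product at $t=0$.

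Each vector shares a parameter with at most $Ch^3$ others. By Lemma 5(2), an entry involving the frame is either nonzero at $t=0$ or identically zero. Define the *order* of an entry as its order of vanishing at $t=0$. We conclude that at most $Ch^{\nu+5}$ entries have finite positive order.

**Step 2: choosing the sparsity.** Put $w=h^{\nu-7}$. The intervals $(2^{iw},2^{(i+1)w})$ with $0\le i<h^7$ are disjoint. One of them, say $(q,2^wq)$, contains the orders of at most $Ch^{\nu-2}$ entries.

Let $Z$ be the set of entries of order at least $2^wq$, and put $s=n^2-|Z|$. All prescribed zeros belong to $Z$, by Proposition 4(1). Moreover,

$$
\operatorname{Vio}(\mathbf U(t))=O(t^{2^wq})\qquad(t\to0). \tag{3.2}
$$

**Step 3: bounding the distance.** Let $\eta\le h^{-\nu-6}$. Suppose that $\operatorname{rank}\mathbf V\le r$, $\|\mathbf V\|_0\le(1+\eta)s$ and $\|\mathbf V-\mathbf U(t)\|_F\le\gamma t^q$. Here $\gamma>0$ is a small constant depending on the system, and $t$ is small.

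Then $\mathbf V$ is nonzero at every entry of order at most $q$. It therefore has at most

$$
\eta n^2+Ch^{\nu-2}\le Ch^{\nu-2}
$$

nonzero entries in $Z$. For large $h$, some copy of the frame is involved in none of them. Apply Lemma 5(1) with that copy.

Each violated prescribed zero belongs to one node or one relation, so it affects at most $\nu$ tests. The assignment $(z^+)'-(z^-)'$ thus fails fewer than $h^{\nu-1}$ tests. By Proposition 4(2), it differs from $z(t)$ at some variable by at least a constant multiple of $t$. Since $q\ge1$, this contradicts the estimate in Lemma 5(1) when $\gamma$ is small. Hence

$$
\operatorname{dist}(\mathbf U(t),\mathbb F_{r,(1+\eta)s})\ge\gamma t^q.
$$

Divide $\mathbf U(t)$ by a constant and compare with (3.2). This gives $\alpha_r(\eta)\le2^{-w}$. With $h=\lfloor\eta^{-1/(\nu+6)}\rfloor$ we obtain

$$
\log(1/\alpha_r(\eta))\ge C^{-1}\eta^{-(\nu-7)/(\nu+6)}
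$$

for all small $\eta$. Since $\nu$ is arbitrary, the theorem follows. ∎

## 4 Exact penalty property

Let $\mathbb B=\{\mathbf U\in\mathbb K:\|\mathbf U\|_F\le1\}$; other radii follow by scaling. Let $\ell$ be $L$-Lipschitz on $\mathbb B$, and put

$$
\ell^*(s)=\min_{\mathbb B\cap\mathbb F_{r,s}}\ell,\qquad\ell_{c,\alpha}=\min_{\mathbb B}\,(\ell+cP^\alpha).
$$

**Theorem 6.** *The following statements hold for all matrix sizes.*

1. *If $\alpha=\exp(-C\sqrt s)$ and $c>CL$, the penalized and constrained problems have the same global minimizers. For $r\ge3$ and infinitely many $s$, no $c$ achieves this for all $1$-Lipschitz losses when $\alpha>\exp(-\sqrt s/C)$.*
2. *If $0<\alpha<\alpha_r(\eta)$ and $c\ge C(r,\eta,\alpha)L$, then for every $s$,*
$$\ell^*((1+\eta)s)\le\ell_{c,\alpha}\le\ell^*(s).$$
*For $r\ge3$, such a guarantee requires $\alpha\le\exp(-\eta^{-1+o(1)})$.*
3. *The DC penalty satisfies $0\le\ell^*(s)-\ell_{c,1}\le CL(\log\log(c/L))^{-1/2}$ for large $c/L$. For $r\ge3$ and every large $c$, some instance with $\ell(\mathbf U)=\frac12\|\mathbf U-\mathbf U_0\|_F^2$ and $\mathbf U_0\in\mathbb B$ has a gap of at least $(\log\log c)^{-49}$.*

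*Proof.* We have $\operatorname{Vio}\le P$. A nearest point of a closed cone to $\mathbf U$ has norm at most $\|\mathbf U\|_F$. Projecting $\mathbf U\in\mathbb B$ onto a feasible set therefore stays in $\mathbb B$, and raises $\ell$ by at most $L$ times the distance.

The positive part of statement (1) now follows from Theorem 1 with $k=\lceil\sqrt s\rceil$, since projection strictly improves every infeasible point. The positive part of statement (2) follows from (1.2).

For the converses, take $\ell(\mathbf U)=\|\mathbf U-\mathbf U_0\|_F$. Either guarantee bounds the corresponding distance from $\mathbf U_0$ by $cP(\mathbf U_0)^\alpha$. Let $t\to0$ in Proposition 3 or in the proof of Theorem 5, using $P\le2n\operatorname{Vio}$ for $n\times n$ matrices.

For statement (3), comparison with the zero matrix shows that a penalized minimizer has $P\le L/c$. Theorem 2 gives the upper bound. For the lower bound, take $\mathbf U_0=\mathbf U_t$ from Proposition 3, with $t=M^{-11}$ and $M=\lceil\log_2\log_2c\rceil+1$. Then $\ell^*(s)\ge\frac12M^{-48}$, whereas $\ell_{c,1}\le cP(\mathbf U_0)\le1/c$. ∎

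**Remark 1.** The last matrix $\mathbf U_0$ is semidefinite and has rank exactly $r$. The same lower bound therefore applies to the semidefinite subproblem of [11], which enforces the rank constraint and smooths the cardinality constraint with a parameter $\mu$. In the worst case, matching the optimal value to accuracy $\delta$ requires $1/\mu\ge\exp\exp(\delta^{-1/49})$. The experiments in [11] use random instances, to which this worst-case statement need not apply.

## 5 Conclusion

This paper studied the intersection of a rank constraint and a cardinality constraint. For every fixed rank, small violations of the two constraints were shown to imply a small distance to their intersection, uniformly in the size and the sparsity. For $r\ge3$, the best exponent under a sparsity relaxation was found to be $\exp(-\eta^{-1+o(1)})$, and the unrelaxed modulus was shown to be doubly logarithmic. These bounds give exact penalties for both constraints together and limit the exponents that such penalties can have.

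Three questions remain open. The nonnegative cone, which [11] also treats, is not covered here. The power of the double logarithm in (1.4) is only located between $1/2$ and $25$. The dependence of the constants on $r$ has not been determined.

## Appendix A. Proof of Proposition 2(1) for rectangular matrices

We use [10, Theorem 2] in the following form. For a real matrix $\mathbf X$ with $r$ columns and any $p>0$, there is a diagonal matrix $0\preceq\mathbf W\preceq\mathbf I$, with at most $p$ diagonal entries different from $1$, such that all leverage scores of $\mathbf W\mathbf X$ are at most $r/p$. The leverage scores are the diagonal entries of the projector onto the column space.

Reweight $\mathbf X$ and $\mathbf Y$ with parameters $p$ and $q$, and let $\mathbf G$ be the product of the reweighted factors. Then $|\mathbf G_{ij}|^2\le r^2\|\mathbf G\|_F^2/(pq)$. If $pq\ge2r^2s$, then (2.3) gives $\|\mathbf G\|_F^2\le\varepsilon^2+\frac12\|\mathbf G\|_F^2$, so $\|\mathbf G\|_F^2\le2\varepsilon^2$.

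Put $N=\lceil\log_2(8r^2s)\rceil$. For $0\le a\le N$, let $I_a$ contain the rows reweighted for any of $p=2^{-1},2^0,\dots,2^{a-1}$. Define $J_a$ in the same way for columns. These sets are nested and have size at most $2^a$, and $I_0=J_0=\varnothing$. Moreover,

$$
\sum_{i\notin I_a,\ j\notin J_{N-a}}|\langle x_i,y_j\rangle|^2\le2\varepsilon^2. \tag{A.1}
$$

Let $I_{N+1}$ contain all rows.

The matrices $\mathbf A_a=\varepsilon\mathbf I+\sum_{i\notin I_a}x_ix_i^*$ decrease with $a$ and lie between $\varepsilon\mathbf I$ and $2\mathbf I$. Split $\{0,\dots,N\}$ from the left into maximal intervals $[a,b]$ with $\mathbf A_a\preceq\varepsilon^{-1/2}\mathbf A_b$. Between the starts of consecutive intervals, the determinant falls by a factor of at least $\varepsilon^{-1/2}$. Its total fall is at most $(2/\varepsilon)^r\le\varepsilon^{-2r}$. Hence there are at most $4r+1$ intervals.

Assign to $[a,b]$ the rectangle with $I=I_{b+1}\setminus I_a$ and $J=J_{N-b}$. Its area is at most $2^{N+1}\le Cs$, and the sets $I$ partition the rows. Put $\mathbf A=\sum_{i\in I}x_ix_i^*$ and $\mathbf B=\sum_{j\notin J}y_jy_j^*$. By (A.1),

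$$
\operatorname{tr}(\mathbf A\mathbf B)\le\varepsilon^{-1/2}\operatorname{tr}(\mathbf A_b\mathbf B)\le\varepsilon^{-1/2}(r\varepsilon+2\varepsilon^2)\le C\varepsilon^{1/2}.
$$

Let $\Pi$ be the spectral projector of $\mathbf A$ for the eigenvalues at most $\varepsilon^{1/4}$. Then

$$
\sum_{i\in I}\|\Pi x_i\|^2\le r\varepsilon^{1/4},\qquad\sum_{j\notin J}\|(\mathbf I-\Pi)y_j\|^2\le C\varepsilon^{1/4}.
$$

Discard the $x_i$ with $i\in I$ and $\|\Pi x_i\|>\xi\|x_i\|$. Discard also the $y_j$ with $j\notin J$ and $\|(\mathbf I-\Pi)y_j\|>\xi\|y_j\|$. Their total squared length is at most $C\varepsilon^{1/4}/\xi^2=C\xi^2$. Every remaining pair with $i\in I$ and $j\notin J$ is $\xi$-separated by $\Pi$. Doing this for each interval proves the statement. ∎

## Appendix B. Proof of Proposition 4

**The equations.** For large $h$, choose distinct primes $h_1,\dots,h_\nu\in[h,2h]$. Put $M=\prod h_i\ge h^\nu$ and $H_i=\{0,\dots,h_i-1\}$. Identify $H=\prod H_i$ with $\mathbb Z/M\mathbb Z$ by the Chinese remainder theorem.

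On functions on $H_i$, let $\sigma_i$ be the cyclic shift, and let $\pi_i$ set every value except the one at $0$ to zero. Their tensor products $\sigma$ and $\pi$ satisfy $(\sigma u)_j=u_{j+1}$ and $\pi u=(u_0,0,\dots,0)$. The pointwise equation

$$
\sigma u-\sigma\pi u=u^2 \tag{B.1}
$$

says that $u_{j+1}=u_j^2$ for $j<M-1$ and that $u_{M-1}^2=0$. Its only solution is $u=0$. The assignment $u_j=t^{2^j}$ satisfies it modulo $t^{2^M}$.

**The tests.** Put $d=4h$, $Q=20\nu^2h$ and $S=\{0,\dots,Q-1\}$. A *table* is a function on $S^\nu$. For an operator $A$ on functions on $H_i$, let $[A]_i$ act on each line in direction $i$ as follows: restrict to $H_i$, apply $A$, and extend to $S$ by interpolation of degree less than $h_i$. The variables are the entries of tables $f_i,g_i,p_i$ for $0\le i\le\nu$. Consider the equations

$$
g_0=f_0,\qquad p_0=f_0^2,\qquad f_\nu=g_\nu+p_\nu, \tag{B.2}
$$

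$$
f_i=[\sigma_i]_if_{i-1},\qquad g_i=[\sigma_i\pi_i]_ig_{i-1},\qquad p_i=[\mathrm{id}]_ip_{i-1}. \tag{B.3}
$$

There is one test for each of the $\nu Q^{\nu-1}$ axis-parallel lines. It checks that every table has degree at most $d$ on the line. It also checks (B.2) on the line, and (B.3) for the direction of the line. Each table entry occurs in $\nu$ tests.

Lagrange polynomials for consecutive integer nodes take integer values of $O(Q)$ bits on $S$, since these values are signed products of two binomial coefficients. A test thus has at most $Ch$ equations, each with at most $Ch$ terms and coefficients of at most $Ch$ bits. Move negative terms across, and multiply by integers through doubling and adding. Express equality by $a+o=b$, where $o$ is a variable subject to $o+o=o$. This turns the test into at most $Ch^3$ relations, with auxiliary variables private to it.

Let $f_0$ interpolate $u_j=t^{2^j}$, with degree less than $h_i$ in coordinate $i$. Define the other tables by (B.3) and the first two equations of (B.2), and give the auxiliary variables their computed values. All variables vanish at $t=0$, and all residuals are divisible by $t^{2^M}$. This proves statement (1).

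**Decoding.** Suppose that fewer than $h^{\nu-1}$ tests fail. Call a line *good* if its test passes. For $j\ge2$, call an axis-parallel $j$-flat good if, in each of its directions, at most $Q/(4\nu)$ of its slices of dimension $j-1$ are bad.

Let $N_j$ count the bad $j$-flats. Each flat lies in at most $\nu$ flats of the next dimension, so $N_j\le4\nu^2N_{j-1}/Q=N_{j-1}/(5h)$. Hence $N_\nu<1$, and the whole grid is good.

Fix a table. We claim that each good $j$-flat carries a polynomial of degree at most $d$ in each variable with the following properties.

- (a) For $j=1$ it equals the table. For $j\ge2$ it restricts to the polynomials of the good slices.
- (b) The polynomials of two good $j$-flats that meet in a $(j-1)$-flat agree there.

Both properties are clear for $j=1$. Given a good flat with $j\ge2$, interpolate the polynomials of $d+1$ parallel good slices. By (b) in dimension $j-1$, the polynomial of a good slice in any other direction agrees with this interpolant on $d+1$ parallel sections. It therefore agrees on the whole slice. Comparing with $d+1$ of these transverse slices gives the same conclusion for the remaining good slices in the first direction. This proves (a).

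For (b), slice both flats along a coordinate that varies in their intersection. For at least $Q(1-1/(2\nu))>d$ values of this coordinate, both slices are good. By (a) and the induction hypothesis, the two polynomials agree on these sections of the intersection, and hence on all of it.

We obtain a global polynomial for each table. In every direction, a fraction of at least $(1-1/(4\nu))^{\nu-1}\ge3/4$ of the lines can be reached from the grid by a chain of good slices. On these lines the tests pass and all tables equal their polynomials.

A nonzero polynomial of degree at most $2d$ in each variable vanishes on a fraction of at most $2\nu d/Q\le1/5$ of the grid. The global polynomials therefore satisfy (B.2) and (B.3) identically. The restriction to $H$ of the polynomial of $f_0$ then solves (B.1), so it is zero. By (B.3), the polynomial of $f_\nu$ is zero. The table $f_\nu$ thus vanishes on at least $3/4$ of the grid.

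In the assignment $z(t)$, the linear coefficient of $f_\nu$ is a nonzero Lagrange polynomial. It is nonzero on at least $4/5$ of the grid. These two parts of the grid intersect, which proves statement (2). ∎
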